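# A Short Proof that State-Space Models Are in $\mathsf{TC}^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models (SSMs) look recurrent, yet Merrill, Petty, and Sabharwal (2024) proved that log-precision SSMs with constant or diagonal transitions, including S4 and Mamba, lie in $\mathsf L$-uniform $\mathsf{TC}^0$. Their proof imports substantial theorems on iterated integer multiplication, matrix powering, and polynomial division. *Is this machinery needed?* We show that it is not. Modulo a small prime, an SSM layer reduces to table lookups and sums of small integers. Since there are only polynomially many floats, the rounded output can then be found by comparing the exact value with all of them, using an elementary sign test. The resulting proof is self-contained and reproduces every output bit, with the same precision and uniformity as the original theorem. With one further identity, it covers all SSMs whose transition matrices commute.

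## 1 Introduction

Merrill et al. (2024) showed that non-gated and diagonal SSMs can be simulated by uniform constant-depth threshold circuits. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, these models therefore cannot compose permutations, a basic form of state tracking. The difficult step is to multiply up to $n$ transition matrices exactly and round the result. For diagonal matrices, they appeal to the theorem that iterated integer multiplication is in uniform $\mathsf{TC}^0$ (Chiu et al., 2001; Hesse et al., 2002). For a constant matrix, they appeal to the powering circuits of Mereghetti and Palano (2000), whose uniformity they justify through polynomial division. Chen et al. (2024) treat higher precision and stricter uniformity using the floating-point lemmas of Chiang (2025), which again rest on iterated multiplication.

These arguments compute a long number in binary and then round it. Recovering that binary expansion from residues modulo primes is the main obstacle to uniformity in the multiplication theorem (see Jeřábek, 2022). *If a log-precision SSM keeps only $O(\log n)$ bits, must we compute the others?*

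In this work, we give a proof that never writes a long number in binary. We first evaluate the layer modulo small primes, where a matrix power is a table lookup and a scalar product is a sum of discrete logarithms. We then round by comparing the result with every float and every midpoint in parallel. Each comparison asks for the sign of an integer $X$. The residues locate $X/P$ approximately modulo 1, where $P$ is the product of the primes. We double this point until it moves visibly away from zero and observe which way it went.

The individual tools have a history. Computing products through residues and discrete logarithms is due to Beame et al. (1986). Davida and Litow (1991) and Dietz et al. (1994) compared numbers from their residues in small depth or space, and Brönnimann et al. (1999) found signs of polynomial expressions by modular evaluation. Our sign test is a version of the approximate sign detection of Hung and Parhami (1994). Approximations to $2^tX/P$ also appear in the threshold circuits of Allender et al. (2014). Our contribution is to see that, at log precision, such a test can replace all the long arithmetic in the SSM theorem. We prove every circuit bound that we use. Our only outside facts are the Chinese remainder theorem, the cyclicity of $\mathbb F_p^\times$, and Chebyshev's bound that the $r$-th prime is $O(r\log r)$.

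Finally, we extend the theorem to arbitrary commuting transitions. The main proof does not depend on this extension.

## 2 Background

We recall the model (§2.1) and its arithmetic (§2.2), and then give the two circuit constructions that we need (§2.3). Throughout, $n\ge2$ is the sequence length. An object is *short* if it is encoded with $O(\log n)$ bits. *Logspace* means space $O(\log n)$, with $1^n$ available as input.

### 2.1 SSM Architecture

**Definition 2.1** (Generalized linear SSM layer; Merrill et al., 2024). Fix dimensions $d$ and $k$. Each input $\mathbf x_i\in\mathbb R^k$ determines matrices $\bar{\mathbf A}_i\in\mathbb R^{d\times d}$, $\bar{\mathbf B}_i\in\mathbb R^{d\times k}$, $\mathbf C_i\in\mathbb R^{k\times d}$, and $\mathbf D_i\in\mathbb R^{k\times k}$. The layer's *convolutional form* is

$$
\boldsymbol\Pi_{ij}=\bar{\mathbf A}_i\cdots\bar{\mathbf A}_{j+1},\qquad
\mathbf h_i=\sum_{j=1}^i\boldsymbol\Pi_{ij}\bar{\mathbf B}_j\mathbf x_j,\qquad
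\mathbf y_i=\mathbf C_i\mathbf h_i+\mathbf D_i\mathbf x_i, \tag{1}
$$

where $1\le j\le i\le n$ and $\boldsymbol\Pi_{ii}=\mathbf I$.

An SSM consists of a fixed number of these layers, interleaved with position-wise maps such as projections, nonlinearities, and layer norm. As usual in the log-precision model (Merrill and Sabharwal, 2023), the weights and these fixed-arity numerical operations are computable in logspace.

### 2.2 Floats and Rounding

In a *log-precision* SSM, inputs and parameters are floats of $c\log n$ bits, for a fixed $c$. A float has value $m2^e$, where $m$ and $e$ are short signed integers. Magnitudes may thus be exponentially large or small, but **there are only polynomially many floats**. We fix one encoding of each value.

For real $z$, let $z^-$ be the largest float at most $z$, and let $z^+$ be the smallest float at least $z$. A missing neighbor is recorded as $\pm\infty$. The rounded value $\mathsf{cast}(z)$ may be any logspace function of $z^-$, $z^+$, and, when both are finite, the sign of $2z-z^--z^+$. This includes truncation, directed rounding, and rounding to nearest, with saturation on overflow.

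Merrill et al. (2024, Definitions A.1–A.3) evaluate an iterated sum or product exactly and then cast it, possibly after merging adjacent operations. To cover these conventions together, we let the model include or omit a cast after each operation in (1). Forming $\boldsymbol\Pi_{ij}$ counts as one operation, as does the sum over $j$. The output $\mathbf y_i$ is always cast.

### 2.3 Threshold Circuits

We write $\mathsf{TC}^0$ for $\mathsf L$-uniform $\mathsf{TC}^0$. Its circuits have constant depth and polynomial size, use NOT gates and unbounded fan-in AND, OR, and threshold gates, and can be printed in logspace. The following lemma is standard. Part (a) was used for transformers by Hao et al. (2022) and Merrill and Sabharwal (2023).

**Lemma 2.2** (Lookups and sums). *The following are computable in $\mathsf{TC}^0$:*

*(a) any logspace function with short input and short output, which we call a* lookup*;*

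*(b) the sum of polynomially many short nonnegative integers.*

*Proof.* For (a), run through the polynomially many inputs, evaluate the function on each, and print its truth table as an OR of ANDs.

For (b), make $2^b$ copies of each input bit of weight $2^b$. A threshold gate on these wires tests whether the sum is at least $s$. Include one for each $s$ in the polynomial range of possible sums. Each output bit is then an OR of conditions "at least $s$ and not at least $s+1$." ∎

Every circuit below has a constant number of stages. Each stage is an array of lookups, sums, gates, or previously constructed circuits, indexed by a constant number of short counters. Looping over the counters prints the circuit in logspace.

## 3 Rounding from Residues

Let $N=N(n)\ge3$ be a polynomial, and let $\mathcal P$ consist of the $N$ smallest primes greater than $N$. These are among the first $2N$ primes, so they are short by Chebyshev's bound. Trial division lists them in logspace.

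The *residues* of a rational $a/b$, with $b$ divisible by no prime in $\mathcal P$, are the values $ab^{-1}\bmod p$ for $p\in\mathcal P$. Taking residues respects sums and products. Each residue of a float $m2^e$ is a lookup: start from $m$ and double or halve modulo $p$ a total of $|e|$ times.

### 3.1 Signs via Doubling

**Lemma 3.1** (Sign). *The sign of an integer $X$ with $|X|\le2^N$ is computable in $\mathsf{TC}^0$ from its residues.*

*Proof.* Put $P=\prod_{p\in\mathcal P}p$ and $T=\sum_{p\in\mathcal P}p$. Then $T$ is short and $4^N\le P\le2^T$. Let $w_p$ be the inverse of $P/p$ modulo $p$. It can be found in logspace by multiplying the other primes modulo $p$ and searching for the inverse.

The integer $\sum_p w_pP/p$ is $1$ modulo every $p\in\mathcal P$, and hence modulo $P$. Multiplying by $\alpha_t=2^tX/P$ gives

$$
\alpha_t\equiv\sum_{p\in\mathcal P}\frac{r_{t,p}}p\pmod 1,
\qquad\text{where } r_{t,p}=2^tXw_p\bmod p .
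$$

**The circuit.** For all $0\le t\le T$ in parallel, compute the number $\theta_t\in(-\frac12,\frac12]$ satisfying

$$
\theta_t\equiv\frac1{16N}\sum_{p\in\mathcal P}\left\lfloor\frac{16N\,r_{t,p}}p\right\rfloor\pmod1 .
$$

Each summand is a lookup on $X\bmod p$, so a sum and another lookup give the short integer $16N\theta_t$. Output the sign of the first $\theta_t$ with $|\theta_t|>\frac18$, or $0$ if there is none. This selection is an OR of ANDs.

**Correctness.** Each of the $N$ floors loses less than $1$. Hence $\alpha_t\equiv\theta_t+\varepsilon_t\pmod1$ for some $0\le\varepsilon_t<\frac1{16}$. Whenever $|\alpha_t|\le\frac38$, the two sides differ by less than $\frac38+\frac12+\frac1{16}<1$, so

$$
\alpha_t=\theta_t+\varepsilon_t. \tag{2}
$$

Initially $|\alpha_0|\le2^{-N}\le\frac38$. If (2) holds and $|\theta_t|\le\frac18$, then $|\alpha_{t+1}|=2|\alpha_t|\le\frac38$. By induction, (2) holds up to and including the first $t$ with $|\theta_t|>\frac18$. At that $t$ we have $|\theta_t|>\varepsilon_t$, so $\theta_t$ has the sign of $\alpha_t$, which is the sign of $X$. If there is no such $t$, then (2) holds at $T$. In that case $|X|\le|\alpha_T|<1$, so $X=0$. ∎

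### 3.2 Rounding via Signs

**Lemma 3.2** (Rounding). *Let $\Delta=q2^s$, where $s$ is a polynomial in $n$ and $q\le N$ is a fixed positive integer. Suppose that $\Delta z$, and $\Delta u$ for every float $u$, are integers of magnitude at most $2^{N-2}$. Then $\mathsf{cast}(z)$ is computable in $\mathsf{TC}^0$ from the residues of $z$.*

*Proof.* For each pair of floats $u,v$, the integer $\Delta(2z-u-v)$ has magnitude at most $2^N$, and its residue modulo $p$ is a lookup on $z\bmod p$. Apply Lemma 3.1 to all of these polynomially many integers in parallel.

The pairs with $u=v$ compare $z$ with every float. A float $u$ equals $z^-$ exactly when $u\le z$ and every larger float exceeds $z$. This is an AND of comparison bits, and $z^+$ and missing neighbors are detected in the same way. AND and OR gates can therefore select $z^-$, $z^+$, and the sign computed for that pair. One lookup returns $\mathsf{cast}(z)$. ∎

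## 4 SSMs Can Be Simulated Modulo Small Primes

We first reduce the simulation to computing $\boldsymbol\Pi_{ij}$ modulo a short prime. We then treat non-gated and diagonal transitions in turn. Theorems 4.2, 4.4, and 4.6 are the theorems with the same numbers in Merrill et al. (2024).

### 4.1 Sufficient Conditions for Simulation

**Lemma 4.1.** *The convolutional form of a log-precision SSM is computable in $\mathsf{TC}^0$ provided that, in each layer:*

1. *the matrices $\bar{\mathbf B}_i,\mathbf C_i,\mathbf D_i$ are computable in $\mathsf{TC}^0$ from $\mathbf x_i$;*
2. *for all sufficiently large polynomials $N$, the residues of each $\boldsymbol\Pi_{ij}$ are computable in $\mathsf{TC}^0$ from the layer's input.*

*Proof.* Position-wise maps are lookups and the number of layers is fixed, so it suffices to simulate one layer.

Choose a polynomial $b$ such that every float $u$ satisfies $|u|\le2^b$ and $2^bu\in\mathbb Z$. Regard the results of earlier casts as floats in their own right. Any number $z$ to be cast in (1) is then a sum of $2^{O(n)}$ products of at most $n+2$ floats. With $\Delta=2^{(n+2)b}$, both $\Delta z$ and every $\Delta u$ are integers of magnitude at most $2^{2(n+2)b+O(n)}$. So Lemma 3.2 applies for a large enough polynomial $N$.

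Now evaluate (1) modulo all $p\in\mathcal P$ in parallel. The two conditions supply the residues of the matrices. The sum over $j$ takes Lemma 2.2(b) and a lookup to reduce modulo $p$. Every other arithmetic operation involves a fixed number of residues and is a lookup. Wherever the model casts, apply Lemma 3.2 and continue with the residues of the resulting float. This takes a constant number of stages, and the final cast yields $\mathbf y_i$. ∎

### 4.2 Non-Gated Transitions Need One Lookup

**Theorem 4.2** (Non-gated SSM). *If the matrices $\bar{\mathbf A}_i,\bar{\mathbf B}_i,\mathbf C_i,\mathbf D_i$ of a log-precision SSM are constants, its convolutional form is computable in $\mathsf L$-uniform $\mathsf{TC}^0$.*

*Proof.* Here $\boldsymbol\Pi_{ij}=\bar{\mathbf A}^{i-j}$. A $d\times d$ matrix modulo $p$ is short, so repeated multiplication computes this power modulo $p$ in logspace, keeping only a running product and a counter. It is therefore a lookup, and Lemma 4.1 applies. ∎

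The matrices of S4 are constants, which gives:

**Corollary 4.3.** *S4, in convolutional form, is computable in $\mathsf L$-uniform $\mathsf{TC}^0$.*

### 4.3 Diagonal Transitions Need One Sum

**Theorem 4.4** (Diagonal SSM). *Suppose a log-precision SSM has $\bar{\mathbf A}_i=\operatorname{diag}(\bar{\mathbf a}_i)$, with $\bar{\mathbf a}_i,\bar{\mathbf B}_i,\mathbf C_i,\mathbf D_i$ computable from $\mathbf x_i$ in $\mathsf L$-uniform $\mathsf{TC}^0$. Then its convolutional form is computable in $\mathsf L$-uniform $\mathsf{TC}^0$.*

*Proof.* Modulo $p$, each diagonal entry of $\boldsymbol\Pi_{ij}$ is a product of fewer than $n$ known residues $a_\ell$. An OR detects whether one of them is zero, in which case so is the product. Otherwise, let $g$ be the least generator of $\mathbb F_p^\times$ and write $a_\ell=g^{\lambda_\ell}$ with $0\le\lambda_\ell<p-1$. Exhaustive search finds $g$ and $\lambda_\ell$ in logspace. Thus

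$$
\prod_\ell a_\ell\equiv g^{\sum_\ell\lambda_\ell}\pmod p
$$

is computed by a stage of lookups, a sum, and a lookup. Apply Lemma 4.1. ∎

**Corollary 4.5.** *Mamba's S6, in convolutional form, is computable in $\mathsf L$-uniform $\mathsf{TC}^0$.*

*Proof.* Its transition $\exp(\delta_i\mathbf A)$ is diagonal because $\mathbf A$ is. All its parameters come from $\mathbf x_i$ through a fixed number of arithmetic operations and nonlinearities, so they are lookups (§2.1). ∎

A fixed change of basis adds one more lookup. As in Merrill et al. (2024, Appendix C), the expression for $\bar{\mathbf A}_i$ below enters the iterated product without being rounded first.

**Theorem 4.6** (Simultaneously diagonalizable SSM). *Theorem 4.4 remains true when $\bar{\mathbf A}_i=\mathbf W\operatorname{diag}(\bar{\mathbf a}_i)\mathbf W^{-1}$ for a fixed invertible weight matrix $\mathbf W$.*

*Proof.* Adjacent factors cancel, leaving

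$$
\boldsymbol\Pi_{ij}=\mathbf W\Big(\prod_{\ell=j+1}^i\operatorname{diag}(\bar{\mathbf a}_\ell)\Big)\mathbf W^{-1}. \tag{3}
$$

The entries of $\mathbf W$ are floats, so $\mathbf W$ and $\mathbf W^{-1}$ are rational. Let $q$ be the product of their common denominators, and take $N\ge q$. The proof of Theorem 4.4 gives the residues of the middle factor, and a lookup gives those of (3). In the size estimate of Lemma 4.1, replace $\Delta$ by $q\Delta$. This clears the new denominators and changes the magnitude bound by a constant factor. The rest of that proof is unchanged.

If the model instead evaluates (3) with both $\mathbf W$ and $\mathbf W^{-1}$ rounded to floats, as it might for a real $\mathbf W$, take $q=1$ and replace $n+2$ by $n+4$ in the estimate. ∎

### 4.4 Discussion

The word problem for $S_5$ is $\mathsf{NC}^1$-complete (Barrington, 1989). We thus recover the conclusion that none of these SSMs solves it unless $\mathsf{TC}^0=\mathsf{NC}^1$. The two routes to this conclusion compare as follows.

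| Step | Merrill et al. (2024), with the results they cite | This proof |
|---|---|---|
| Matrix powers | Integer matrix powering, through uniform polynomial division | One lookup per prime |
| Scalar products | Long integers to residues, discrete logarithms, residues back to binary | Discrete logarithms only |
| Sum over positions | Iterated addition of long integers | A sum of short residues |
| Rounding | Read from the full binary expansion | Sign tests (Lemma 3.1) |

The savings come from using both hypotheses of the theorem. Logspace uniformity permits the lookup tables, and log precision permits trying every float. Accordingly, we make no claim about $\mathsf{DLOGTIME}$ uniformity or polynomial precision, the setting of Chen et al. (2024).

When only the outputs are cast, our circuit also agrees exactly with the recurrence $\mathbf h_i=\bar{\mathbf A}_i\mathbf h_{i-1}+\bar{\mathbf B}_i\mathbf x_i$, started at $\mathbf h_0=\mathbf 0$. Rounding the state after every recurrent step defines a different function, which neither the original theorem nor ours addresses.

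## 5 Extending the Proof to Commuting Transitions

In each case above, the transition matrices commute. That property alone suffices, because formal logarithms can take the place of discrete ones. We use the exponential form of Newton's identities followed by interpolation, a folklore technique in arithmetic circuit complexity (see Andrews and Wigderson, 2024, §3).

**Theorem 5.1** (Commuting SSM). *Suppose the float matrices $\bar{\mathbf A}_i,\bar{\mathbf B}_i,\mathbf C_i,\mathbf D_i$ of a log-precision SSM are computable from $\mathbf x_i$ in $\mathsf L$-uniform $\mathsf{TC}^0$, and the $\bar{\mathbf A}_i$ within each layer commute pairwise. Then its convolutional form is computable in $\mathsf L$-uniform $\mathsf{TC}^0$.*

*Proof.* Let $\mathbf M_1,\dots,\mathbf M_K$ be the factors of $\boldsymbol\Pi_{ij}$, where $1\le K<n$. Define

$$
\Lambda(\mathbf Y)=\sum_{r=1}^K\frac{(-1)^{r+1}\mathbf Y^r}{r},\qquad
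E(\mathbf Y)=\sum_{r=0}^K\frac{\mathbf Y^r}{r!},\qquad
F(\tau)=E\Big(\sum_{\ell=1}^K\Lambda(\tau\mathbf M_\ell)\Big).
$$

Since the factors commute, we have the identity of formal power series

$$
\exp\Big(\sum_\ell\log(\mathbf I+\tau\mathbf M_\ell)\Big)=\prod_\ell(\mathbf I+\tau\mathbf M_\ell).
$$

Truncating $\log$ to $\Lambda$ and $\exp$ to $E$ changes only terms of degree above $K$. So $F$ is a polynomial of degree at most $K^2$ whose $\tau^K$ coefficient is $\boldsymbol\Pi_{ij}$.

Take $N>n^2$. For each $p\in\mathcal P$, all denominators above are invertible modulo $p$, and $K^2<p-1$. For $|e|<p-1$, the sum $\sum_{\tau\in\mathbb F_p^\times}\tau^e$ is $-1$ if $e=0$. Otherwise it is $0$, being a full geometric series with ratio $g^e\ne1$. Therefore

$$
\boldsymbol\Pi_{ij}\equiv-\sum_{\tau\in\mathbb F_p^\times}\tau^{-K}F(\tau)\pmod p .
$$

Modulo $p$, evaluating $\Lambda$, evaluating $E$, and multiplying by $-\tau^{-K}$ are lookups. Only the sums over $\ell$ and $\tau$ remain, so Lemmas 2.2 and 4.1 finish the proof. ∎

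This covers input-dependent complex diagonal transitions, written as real blocks $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. It also covers non-diagonalizable families such as $\left(\begin{smallmatrix}a&b\\0&a\end{smallmatrix}\right)$.

## 6 Conclusion

We reproved the $\mathsf{TC}^0$ upper bound for non-gated, diagonal, and simultaneously diagonalizable SSMs using lookups, short sums, and one sign test. The transition structure matters at a single point, the computation of a product modulo a small prime. For a new architecture, an upper bound can therefore be sought by studying just that product, as the commuting case illustrates.
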